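# On the Optimal Generalization Bound for Margin Semi-variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian, Ai, Zhang and Gao bounded the error of a classifier by the ratio of its margin semi-variance to its squared average margin, plus a remainder that decays no faster than $n^{-1/2}$. Their analysis leaves open how large this remainder has to be.

We answer this question in two senses. We first find the exact asymptotic trade-off between error, semi-variance and empirical Rademacher complexity. We then prove a fast-rate bound of Chernoff type for every function space whose Rademacher complexity is $O(n^{-1/2})$, and determine the best leading constant separately for each such space. This constant is a new growth exponent, which counts the error patterns of classifiers with small semi-variance. It can be strictly smaller than the best constant obtainable from the minimum margin.

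## 1 Introduction

Margin bounds explain why classifiers from very rich spaces can generalize [Schapire et al., 1998]. For general function spaces, Koltchinskii and Panchenko [2002] gave such bounds in terms of Rademacher complexity, and Srebro et al. [2010] obtained fast rates at the price of a factor $\ln^3 n$.

Several recent works have sharpened the logarithms. Larsen and Schalburg [2025a; 2025b] found the correct order for halfspaces and for votes over a finite class. For votes over a VC class, Høgsgaard and Larsen [2025] came close to the correct order, and Høgsgaard [2026] reached it when all training margins are large. These results concern particular spaces and hold up to unspecified constants. They see the margin distribution only through the fraction of margins below a threshold.

Another line of work uses the average margin and the spread around it [Gao and Zhou, 2013; Zhang and Zhou, 2014]. Qian et al. [2022] proved that, with probability at least $1-\delta$, every function $h$ with average margin $\theta_h\ge\nu$ satisfies
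$$
\mathcal E(h)\le \frac{\mathrm{SV}(h)}{\theta_h^2}+O\left(\frac{\widehat{\mathfrak R}_{S_n}(\mathcal H_\nu)}{\theta_h^2}+\sqrt{\frac1{2n}\ln\frac{4n}\delta}\right),\tag{1}
$$
where $\mathrm{SV}(h)$ is the margin semi-variance. The last term hides a factor $\nu^{-2}$.

This work determines the optimal form of Eqn. (1). Its contributions are the following.

- We strengthen Eqn. (1), using the same quantities, to an inequality that is asymptotically attained along its whole trade-off curve (Theorem 1).
- We introduce the *semi-variance exponent* of a function space. Our main result shows that it is exactly the best coefficient of the logarithm in a fast-rate version of Eqn. (1) (Theorem 2).
- We give a version whose constants do not depend on the space (Theorem 3), and an example in which semi-variance certifies half the error that the minimum margin can certify.

Section 2 fixes notation and Section 3 states the results. Section 4 applies them to specific spaces, and Section 5 concludes. The proofs are in the appendix.

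## 2 Preliminaries

Let $\mathcal D$ be a distribution over examples $z=(x,y)\in\mathcal X\times\{-1,+1\}$, and let $S_n$ be an i.i.d. sample of size $n$. We write $P$ and $P_n$ for expectation, or probability, under $\mathcal D$ and $S_n$. The usual measurability conditions are assumed.

Let $\mathcal H$ be a space of functions $h:\mathcal X\to[-1,1]$. Following Qian et al. [2022], put
$$
\mathcal E(h)=P[yh(x)\le0],\qquad \theta_h=P[yh(x)],\qquad \mathrm{SV}(h)=P_n\big[(\theta_h-yh(x))_+^2\big],
$$
and $\mathcal H_\nu=\{h\in\mathcal H:\theta_h\ge\nu\}$. For $\theta>0$ we also use the clipped ratio
$$
\rho_\theta(h)=P_n\min\{1,(1-yh(x)/\theta)_+^2\}.
$$
Then $\rho_{\theta_h}(h)\le \mathrm{SV}(h)/\theta_h^2$, and $\rho_\theta(h)$ is at most the fraction of training margins below $\theta$.

With independent uniform signs $\sigma_i$, the empirical Rademacher complexity is
$$
\widehat{\mathfrak R}_{S_n}(\mathcal H)=E_\sigma\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(x_i).
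$$
Its expectation is $\mathfrak R_n(\mathcal H)$, and its supremum over all samples is $\mathfrak R_n^*(\mathcal H)$. The dimension $\mathrm{fat}_\gamma(\mathcal H)$ is the largest number of points $x_i$, with levels $r_i$, such that for every sign vector $\sigma$ some $h$ satisfies $\sigma_i(h(x_i)-r_i)\ge\gamma$ for all $i$.

We measure deviations by the lower-tail Poisson divergence
$$
K(p,q)=\sup_{\lambda\ge0}\{(1-e^{-\lambda})q-\lambda p\}.
$$
It equals $q-p-p\ln(q/p)$ for $0\le p<q$, and $0$ for $p\ge q$. It is non-increasing in $p$ and positively homogeneous. For $a\ge0$,
$$
K(p+a,q+a)\le K(p,q),\qquad \frac{(q-p)_+^2}{2q}\le K(p,q)\le K(0,q)=q.\tag{2}
$$

## 3 Theoretical Analysis

### 3.1 The Exact Bound in Empirical Rademacher Complexity

**Theorem 1.** *For any space $\mathcal H$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\mathcal H$ and $\theta\in(0,1]$ satisfy*
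$$
\mathcal E(h)\le\sqrt{\mathcal E(h)}\left(\sqrt{\rho_\theta(h)}+4\sqrt{\frac Ln}\right)+\frac{2\widehat{\mathfrak R}_{S_n}(\mathcal H)}{\theta},
$$
*where $L=\ln(1/\delta)+3\ln(4n\ln(e/\theta))$.*

*Conversely, let $\epsilon\in(0,1)$, $\tau\in[0,1]$ and $\theta\in(0,1-\epsilon]$. There are a space, a distribution and sample-dependent functions $h$ with $\theta_h=\theta$ and $\mathcal E(h)=\epsilon$ such that, almost surely as $n\to\infty$,*
$$
\sqrt{\mathcal E(h)\,\mathrm{SV}(h)}/\theta_h\to(1-\tau)\epsilon,\qquad 2\widehat{\mathfrak R}_{S_n}(\mathcal H)/\theta_h\to\tau\epsilon .
$$

Applying the theorem to $\mathcal H_\nu$ with $\theta=\theta_h$, and using $ab\le(a^2+b^2)/2$, gives
$$
\mathcal E(h)\le\left(\frac{\sqrt{\mathrm{SV}(h)}}{\theta_h}+4\sqrt{\frac Ln}\right)^2+\frac{4\widehat{\mathfrak R}_{S_n}(\mathcal H_\nu)}{\theta_h}.
$$
This implies Eqn. (1) and removes its hidden factor $\nu^{-2}$. One may also take $\theta$ to be the empirical average margin.

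The order $1/\theta_h$ is already obtainable from the ramp-loss argument of Koltchinskii and Panchenko [2002], on which our proof builds. What Theorem 1 adds is the exact trade-off. By its converse, further progress needs more information about the space.

### 3.2 The Optimal Fast Rate of Each Space

The relevant information is how many error patterns are compatible with a small semi-variance.

**Definition 1.** For a sequence $T$ of $m$ examples, let $\hat\theta_T(h)$ be the average margin of $h$ on $T$, and let $J_T(h)=\{i:y_ih(x_i)\le0\}$. Consider the functions $h\in\mathcal H$ with
$$
\hat\theta_T(h)\ge\nu,\qquad \sum_{i=1}^m\big(\hat\theta_T(h)-y_ih(x_i)\big)_+^2\le k\,\hat\theta_T(h)^2 .
$$
Let $\Gamma_\nu(m,k)$ be the maximum over $T$ of the number of distinct sets $J_T(h)$ that they produce, taken to be at least $1$. The *semi-variance exponent* of $\mathcal H$ is
$$
d_\nu=\sup_{k\ge1}\ \limsup_{m\to\infty}\frac{\ln\Gamma_\nu(m,k)}{\ln m}.
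$$

**Definition 2.** A pair $c,c'\ge0$ is *admissible* for $(\mathcal H,\nu)$ if there is a constant $C$ with the following property. For all $\mathcal D$, $n$ and $\delta$, with probability at least $1-\delta$, every $h\in\mathcal H_\nu$ with $\mathcal E(h)>0$ satisfies
$$
K\left(\frac{\mathrm{SV}(h)}{\theta_h^2},\ \mathcal E(h)\right)\le\frac{c\ln(1/\mathcal E(h))+c'\ln(1/\delta)+C}{n}.\tag{3}
$$

Our main result identifies the admissible pairs.

**Theorem 2.** *Suppose that $\mathfrak R_n^*(\mathcal H)=O(n^{-1/2})$, and let $0<\nu'<\nu<\nu''\le1$.*

*(a) Every pair with $c>d_{\nu'}$ and $c'>1$ is admissible for $(\mathcal H,\nu)$. This remains true with $\rho_{\theta_h}(h)$ in place of $\mathrm{SV}(h)/\theta_h^2$.*

*(b) Every admissible pair has $c\ge d_{\nu''}$, and also $c'\ge1$ if $d_{\nu''}>0$. This remains true with $\max\{\rho_{\theta_h}(h),\alpha\mathcal E(h)\}$ in place of $\mathrm{SV}(h)/\theta_h^2$, for any fixed $\alpha\in[0,1)$.*

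Since $d_\nu$ is monotone in $\nu$, **the infimum of the admissible coefficients $c$ equals $d_\nu$ for all but countably many $\nu$.** The last sentence of part (b) shows that, for the clipped ratio, the same constants are needed at every relative level $\alpha$ of training loss.

If $\Delta$ denotes the right side of Eqn. (3), then Eqn. (2) gives
$$
\mathcal E(h)\le \frac{\mathrm{SV}(h)}{\theta_h^2}+\frac{\sqrt{2\Delta\,\mathrm{SV}(h)}}{\theta_h}+2\Delta .
$$
Thus the leading term of Eqn. (1) is kept, while the remainder falls to $O(\ln n/n)$ as the semi-variance vanishes.

### 3.3 A Version with Universal Constants

The constant $C$ in Eqn. (3) depends on the space. The next result removes this dependence and makes no assumption on $\mathcal H$. Put
$$
D_\theta=\big(1+2\sqrt n\,\mathfrak R_n^*(\mathcal H)\big)^2/\theta^2 .
$$

**Theorem 3.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ such that, for any space, with probability at least $1-\delta$, all $\theta\in(0,1]$ and all $h$ with $\mathcal E(h)>0$ satisfy*
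$$
nK\big(\rho_\theta(h),\mathcal E(h)\big)\le\big(\mathrm{fat}_{(1-\eta)\theta/2}(\mathcal H)+\eta D_\theta\big)\ln\frac1{\mathcal E(h)}+(1+\eta)\ln\frac1\delta+C_\eta D_\theta .
$$
*In particular, with probability at least $1-\delta$, writing $\rho=\rho_\theta(h)$, whenever $\kappa=D_\theta/n\le1$ we have*
$$
\mathcal E(h)\le\rho+C\sqrt{\rho\Big(\kappa\ln\frac e\rho+\frac{\ln(1/\delta)}n\Big)}+C\Big(\kappa\ln\frac e\kappa+\frac{\ln(1/\delta)}n\Big)\tag{4}
$$
*for an absolute constant $C$.*

The upper bounds are proved by placing almost all errors of $h$ in a set of comparable measure, drawn from a distribution that does not depend on the sample. Choosing this set costs the leading term. Inside the set, a Rademacher bound applies with no logarithm.

Several ingredients come from earlier work.

- Building covers from prediction rules goes back to Haussler [1995]. Alon et al. [2026] build fractional covers of partial classes in this way.
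- Counting only small patterns is the idea of shallow-cell complexity [Chan et al., 2012; Kupavskii and Zhivotovskiy, 2020]. Our thinning step follows Clarkson and Shor [1989].
- Larsen and Schalburg [2025a] localize by the population mass of small margins. Høgsgaard [2026] applies Sauer's lemma to patterns with no intermediate margins.
- For binary classes with zero training error, Komlós et al. [1992] obtained the coefficient $1$ on the VC dimension.

## 4 Specific Function Spaces

### 4.1 Linear, Kernel and Voting Functions

For linear or kernel functions with weights and feature vectors in the unit ball, $\mathfrak R_n^*\le n^{-1/2}$, so $D_\theta\le9/\theta^2$. Eqn. (4) is then the bound of Larsen and Schalburg [2025a] with the fraction of margins below $\theta$ replaced by the smaller quantity $\rho_\theta(h)$. At zero semi-variance the complexity term is $O(\ln(en\theta_h^2)/(n\theta_h^2))$ for $n\theta_h^2\ge1$, against $O(1/(\sqrt n\,\theta_h^2))$ in Eqn. (1).

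For convex combinations of a class of VC dimension $V\ge1$, we have $D_\theta=O(V/\theta^2)$. Eqn. (4) then contains the bound of Høgsgaard [2026] as the case $\rho=0$.

### 4.2 A Space Where the Average Margin Helps

Let $\mathcal X=\mathbb N$. For $j\in\mathbb N$, let $h_j(x)$ equal $1/2$, $0$ or $1$ according as $x<j$, $x=j$ or $x>j$. Each $h_j$ is a combination of two thresholds, so $\mathfrak R_n^*=O(n^{-1/2})$. We claim that $d_\nu=1/2$ for $0<\nu<1/2$.

For the upper bound, suppose that $h_j$ is counted in Definition 1. It then has at most $k$ errors. Let $a$ and $b$ be the numbers of positive examples to the left and right of $j$. We have
$$
\hat\theta_T(h_j)\ge\frac12+\frac{b-3k}{2m},\qquad\text{and hence}\qquad a(b-3k)_+^2\le4km^2 .
$$
As $a+b\ge m-k$, either $b=O(\sqrt m)$ or $a=O(1)$. Distinct values of $j$ occurring among the positive examples have distinct $a$ and distinct $b$, and all other $j$ share one error set. This leaves $O(\sqrt m)$ error sets.

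For the lower bound, take the positive examples $1,\dots,m$. For large $m$, every $j\in[m-\sqrt m,m]$ is counted with $k=3$.

By Theorem 2, at fixed confidence, every $h\in\mathcal H_\nu$ with $\mathrm{SV}(h)\le1/n$ has
$$
\mathcal E(h)\le(1/2+o(1))\ln n/n .
$$
In contrast, take the uniform distribution on $m$ positive examples. By the coupon collector theorem, a sample of a suitable size $n=(1-o(1))m\ln m$ misses some $j$ with probability tending to one. Then $h_j$ has minimum training margin at least $1/2$ and error $(1-o(1))\ln n/n$.

## 5 Conclusion

We have found the exact asymptotic form of the semi-variance bound in terms of empirical Rademacher complexity, and the best leading constant of its fast-rate version for each space of complexity $O(n^{-1/2})$. We have not optimized the lower-order constants. Two questions remain: whether Theorem 2 extends to richer spaces, and whether it yields useful model-selection criteria at practical sample sizes.

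## References

- N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.
- N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- T. Chan, E. Grant, J. Könemann, M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *SODA*, 2012.
- K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- W. Gao, Z.-H. Zhou. On the doubt about margin explanation of boosting. *Artif. Intell.*, 2013.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Inf. Comput.*, 1994.
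- M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
- M. M. Høgsgaard, K. G. Larsen. Improved margin generalization bounds for voting classifiers. *COLT*, 2025.
- V. Koltchinskii, D. Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. *Ann. Statist.*, 2002.
- J. Komlós, J. Pach, G. Woeginger. Almost tight bounds for ε-nets. *Discrete Comput. Geom.*, 1992.
- A. Kupavskii, N. Zhivotovskiy. When are epsilon-nets small? *J. Comput. Syst. Sci.*, 2020.
- K. G. Larsen, N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025a.
- K. G. Larsen, N. Schalburg. Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets. arXiv:2511.20407, 2025b.
- M.-Z. Qian, Z. Ai, T. Zhang, W. Gao. On the optimization of margin distribution. *IJCAI*, 2022.
- P.-M. Samson. Infimum-convolution description of concentration properties of product probability measures, with applications. *Ann. Inst. H. Poincaré Probab. Statist.*, 2007.
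- R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. *Ann. Statist.*, 1998.
- N. Srebro, K. Sridharan, A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
- T. Zhang, Z.-H. Zhou. Large margin distribution machine. *KDD*, 2014.

# Appendix

We use Sauer's lemma, the Rademacher contraction inequality, Khintchine's bound $E|\sum_{i\le l}\sigma_i|\ge\sqrt{l/2}$, and the following two results.

**Self-bounding inequality** [Boucheron et al., 2013, Section 3.3 and Theorem 6.12]. For a class $\mathcal G$ of $[0,1]$-valued functions, $Z=2n\widehat{\mathfrak R}_{S_n}(\mathcal G)$ is self-bounding. Hence $Z\ge EZ-\sqrt{2\beta EZ}$ with probability at least $1-e^{-\beta}$.

**One-inclusion predictor** [Haussler et al., 1994; Alon et al., 2021]. A class of partial binary functions of VC dimension at most $v$ has a prediction rule with the following property. For any member of the class and any distribution on its domain of definition, the expected error after $m$ labelled i.i.d. examples is at most $v/(m+1)$.

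## A Proof of Theorem 1

We start from a lower-tail inequality. Its coordinate-by-coordinate proof is in the spirit of Samson [2007].

**Lemma 1.** *Let $\mathcal G$ be a class of $[0,1]$-valued functions. Each of the following holds with probability at least $1-e^{-\beta}$, simultaneously for all $g\in\mathcal G$.*

*(a) If $Pg\ge q>0$ on $\mathcal G$, then $K(P_ng+2\mathfrak R_n(\mathcal G),q)\le\beta/n$.*

*(b) If $Pg\le s\le1$ on $\mathcal G$ and $\beta\ge1$, then $Pg-P_ng\le2\mathfrak R_n(\mathcal G)+4\sqrt{s\beta/n}$.*

*Proof.* (a) Fix $\lambda>0$ and a bounded family of reals $(a_g)$. Put $H(z)=\sup_g(a_g-g(z))$. We claim that
$$
\ln Pe^{\lambda H}\le\lambda E_{z,\sigma}\sup_g\big(a_g+2\sigma g(z)\big)-(1-e^{-\lambda})q.\tag{5}
$$
After an arbitrarily small increase of one $a_g$, we may assume that $a_g$ is maximized at some $f$. Put $r=H-a_f+f$, so that $0\le r\le f$. Since $e^{-\lambda t}$ is $\lambda$-Lipschitz on $t\ge0$,
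$$
e^{\lambda H}\le e^{\lambda a_f}(e^{-\lambda f}+\lambda r).
$$
Convexity gives $Pe^{-\lambda f}\le1-(1-e^{-\lambda})q$. Therefore
$$
\ln Pe^{\lambda H}\le\lambda(a_f+P[r])-(1-e^{-\lambda})q .
$$
Eqn. (5) follows, because $a_g\le(a_f+a_g)/2$ implies
$$
a_f+r(z)=\sup_g\big(a_g+f(z)-g(z)\big)\le\tfrac12\big(a_f+2f(z)\big)+\tfrac12\sup_g\big(a_g-2g(z)\big).
$$

Let $z_j'$ be independent copies of the examples, and define
$$
V_i=E_{z',\sigma}\sup_g\Big\{-\sum_{j\le i}g(z_j)+2\sum_{j>i}\sigma_jg(z_j')\Big\}.
$$
The map $H\mapsto\ln Pe^{\lambda H}$ is convex. Jensen's inequality and Eqn. (5) thus give
$$
\ln E_{z_i}e^{\lambda V_i}\le\lambda V_{i-1}-(1-e^{-\lambda})q .
$$
Iterating, the variable $X=\inf_gP_ng+2\mathfrak R_n(\mathcal G)$ satisfies $Ee^{-\lambda nX}\le e^{-n(1-e^{-\lambda})q}$. Hence $\Pr[X\le p]\le e^{-nK(p,q)}$, which proves (a).

(b) The functions $(g+s-Pg)/2$ take values in $[0,1]$ and have mean $s/2$. Their complexity is at most $(\mathfrak R_n(\mathcal G)+s/\sqrt n)/2$. Part (a) and Eqn. (2) give
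$$
Pg-P_ng\le2\mathfrak R_n(\mathcal G)+2s/\sqrt n+2\sqrt{s\beta/n}.\qquad\square
$$

*Proof of Theorem 1.* For $j\ge0$ put
$$
\gamma_j=e^{-j/n},\qquad \phi_j(t)=\min\{1,(1-t/\gamma_j)_+\},\qquad \beta_j=\ln\frac{(n+1)(j+1)(j+2)}\delta .
$$
Let $\mathcal G_j=\{\phi_j(yh(x)):h\in\mathcal H\}$. At level $\beta_j$, apply the self-bounding inequality to $\mathcal G_j$, and apply Lemma 1(a) to $\{g\in\mathcal G_j:Pg\ge q\}$ for each $q\in\{1/n,\dots,1\}$. All these statements hold together with probability at least $1-\delta$.

Suppose that $Pg\ge q$, and let $w=\min\{q,2\mathfrak R_n(\mathcal G_j)\}$. Then
$$
P_ng+w\ge q-\sqrt{2q\beta_j/n},\qquad 2\widehat{\mathfrak R}_{S_n}(\mathcal G_j)\ge w-\sqrt{2w\beta_j/n}.
$$
The second inequality uses that $w-\sqrt{2w\beta_j/n}$ is increasing wherever it is positive. Taking $q=\lfloor n\mathcal E(h)\rfloor/n$ and using contraction,
$$
\mathcal E(h)\le P_n\phi_j(yh(x))+\frac{2\widehat{\mathfrak R}_{S_n}(\mathcal H)}{\gamma_j}+\sqrt{\frac{8\mathcal E(h)\beta_j}n}+\frac1n.\tag{6}
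$$

Write $\mathcal E=\mathcal E(h)$ and $\rho=\rho_\theta(h)$. The theorem is trivial unless $\mathcal E>\max\{\rho,16L/n\}$, so assume this. Put $b_0=\frac12\sqrt{\rho/\mathcal E}$. Let $j$ be the least index with $\gamma_j<(1-b_0)\theta$, and write $\gamma_j=(1-b)\theta$. Then
$$
b_0<b\le b_0+1/n,\qquad j\le n\ln(2/\theta)+1,\qquad\beta_j\le L .
$$
The inequality $t-b\le t^2/(4b)$ gives $(1-b)P_n\phi_j(yh(x))\le\rho/(4b)$. Multiplying Eqn. (6) by $1-b$ therefore yields
$$
\mathcal E\le b\mathcal E+\frac\rho{4b}+\frac{2\widehat{\mathfrak R}_{S_n}(\mathcal H)}\theta+\sqrt{\frac{8\mathcal EL}n}+\frac1n .
$$
Now $b\mathcal E+\rho/(4b)\le\sqrt{\rho\mathcal E}+1/n$ and $2/n\le\frac12\sqrt{\mathcal EL/n}$. This proves the bound.

For the converse, let $x$ be uniform on $[0,1]$ and $y=+1$. For finite $J\subset[0,\epsilon]$, let $h_J$ equal $\theta/(1-\epsilon)$ on $(\epsilon,1]$, $\tau\theta$ on $J$, and $0$ elsewhere. Every $h_J$ has average margin $\theta$ and error $\epsilon$. Take $J$ to be the set of sample points in $[0,\epsilon]$. Then
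$$
\mathrm{SV}(h_J)=\theta^2(1-\tau)^2|J|/n,\qquad \widehat{\mathfrak R}_{S_n}(\mathcal H)=\tau\theta|J|/(2n),
$$
and $|J|/n\to\epsilon$ almost surely. $\square$

## B A Localized Bound

This section proves Lemma 6, which underlies both Theorem 2(a) and Theorem 3.

For $D\ge1$, call a class $\mathcal U$ of real functions of $z$ a *$D$-class* if
$$
E_\sigma\sup_{u\in\mathcal U}\sum_{i\le m}\sigma_iu(z_i)\le\sqrt{Dm}\qquad\text{for all } m\le n\text{ and all } z_1,\dots,z_m .
$$
This property passes to subclasses. It is also preserved when all members are reset to one common constant on a fixed set.

For $a<b$, the *$(a,b)$-dimension* of $\mathcal U$ is the VC dimension of the partial functions that equal $1$ on $\{u\le a\}$ and $0$ on $\{u\ge b\}$. We write $\rho(u)=P_n\min\{1,(1-u)_+^2\}$.

**Lemma 2.** *(a) The class $\{yh(x)/\theta:h\in\mathcal H,\ \theta\ge\nu\}$ is a $D_\nu$-class.*

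*Now let $\mathcal U$ be a $D$-class and $0<\gamma\le1$.*

*(b) If $\phi:\mathbb R\to[0,1]$ is $1/\gamma$-Lipschitz and $A$ is a set, then*
$$
\mathfrak R_n\big(\{c\,\phi(u)1_A:u\in\mathcal U,\ c\in[0,1]\}\big)\le2\gamma^{-1}\sqrt{DP(A)/n}.
$$

*(c) If $4D/\gamma^2<n$, then every $(a,a+\gamma)$-dimension of $\mathcal U$ is at most $4D/\gamma^2$.*

*Proof.* For functions bounded by $1$ on $m$ points, allowing a factor $c\in[0,1]$ raises the expected supremum by at most $\sqrt m$. Indeed, $(\sup_gX_g)_+\le\sup_gX_g+|X_{g_0}|$ for any fixed $g_0$.

(a) Repeat each of $m$ points $l=\lfloor n/m\rfloor\ge n/(2m)$ times, and pad the sample arbitrarily. Jensen's and Khintchine's inequalities give
$$
n\mathfrak R_n^*(\mathcal H)\ge\sqrt{l/2}\;E_\sigma\sup_h\sum_{i\le m}\sigma_ih(x_i).
$$
So the last expectation is at most $2\sqrt{mn}\,\mathfrak R_n^*(\mathcal H)$. Now use the first observation with $c=\nu/\theta$.

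(b) Apply contraction and the first observation to the sample points lying in $A$. Then apply Jensen's inequality to their number.

(c) If $m\le n$ points are shattered, then $m\gamma/2\le\sqrt{Dm}$. $\square$

Let $P_u$ denote $P$ conditioned on $u\notin(a,b)$. Call $N\ge1$ a *list size* for $(\mathcal U,a,b,m)$ if one can assign to each sequence $T$ of $m$ examples a list of at most $N$ subsets of $[m]$ with the following property: for every $u\in\mathcal U$, the set $\{i:u(z_i)\le a\}$ is on the list with probability at least $1/2$ when $T\sim P_u^m$.

**Lemma 3.** *Let $\mathcal U$ have $(a,b)$-dimension $v_0\le v$, where $v\ge1$. Suppose that $P[u<b]\le s$ on $\mathcal U$, where $0<s\le1/2$. For $\xi\in(0,1]$ put*
$$
m=\lceil4v/(\xi s)\rceil,\qquad k=12v/\xi .
$$
*Then $1\le sm\le k$, and $s^{-v_0}e^k$ is a list size. For any list size $N$, there is a distribution $\pi$ over sets such that every $u\in\mathcal U$ satisfies*
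$$
\pi\big\{A:\ P(A)\le2s,\ \ P(\{u\le a\}\setminus A)\le\xi s\big\}\ge e^{-k}/N.\tag{7}
$$

We say that such a set $A$ *serves* $u$. When $s>1/2$, Eqn. (7) holds with $N=1$ by taking $A$ to be the whole domain.

*Proof.* We have $1\le sm\le5v/\xi\le k$. List the patterns of all $u$ that take no value in $(a,b)$ on $T$. By Sauer's lemma their number is at most
$$
\sum_{i\le v_0}\binom mi\le s^{-v_0}(1+s)^m\le s^{-v_0}e^k .
$$

To define $\pi$, draw $T\sim P^m$ and label it by a uniformly random member of its list. Let $A$ be the set on which the one-inclusion predictor outputs $1$. The output is arbitrary if the list is empty or the labelling is not realizable.

Fix $u$. With probability at least $(1-s)^m\ge e^{-10v/\xi}$, it takes no value in $(a,b)$ on $T$. Conditionally on this, $T\sim P_u^m$. By Markov's inequality, the predictor trained on the labels of $u$ then has $P_u$-error at most $\xi s$ with probability at least $3/4$. With conditional probability at least $1/4$, this holds and those labels are also on the list. They are then chosen with probability at least $1/N$.

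In that event $P(\{u\le a\}\setminus A)\le\xi s$ and $P(A)\le s+\xi s$. Finally, $\frac14e^{-10v/\xi}\ge e^{-k}$. $\square$

We use Eqn. (7) through the following *selection principle*. Suppose that each set $A$ has a failure event, determined by $S_n$, of probability at most $\delta'e^{-M}$. By Fubini's theorem and Markov's inequality, except with probability $\delta'$, the failing sets have $\pi$-measure less than $e^{-M}$. Every collection of $\pi$-measure at least $e^{-M}$ then contains a set that does not fail.

**Lemma 4.** *Let $\mathcal U$ be a $D$-class, $0<\gamma,s\le1$ and $\beta\ge0$. Let $\phi:\mathbb R\to[0,1]$ be $1/\gamma$-Lipschitz and vanish on $[a,\infty)$. Suppose that $P[u<a+\gamma]\le s$ on $\mathcal U$. With probability at least $1-e^{-\beta}$,*
$$
\sup_{u\in\mathcal U}(P-P_n)\phi(u)\le10\sqrt{sY/n},\qquad Y=10^5D\gamma^{-2}\ln(e/s)+\beta .
$$

*Proof.* If $ns\le Y$, the claim follows from $P\phi(u)\le s$. This covers $ns\le1$. We use induction on the least integer $i\ge0$ with $ns\le e^{5i}$, and assume $ns>Y$.

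By Lemma 2(c), Lemma 3 applies at levels $(a+\gamma/2,a+\gamma)$ with $v=16D/\gamma^2$ and $\xi=e^{-5}$. Each $u$ is served with $\pi$-probability at least $e^{-M}$, where $M=v\ln(1/s)+24e^5v$. Put $\beta'=\beta+M+1$, so that $1\le\beta'\le Y$.

Fix $A$ with $P(A)\le2s$. By Lemmas 1(b) and 2(b), except with probability $e^{-\beta'}$,
$$
\sup_u(P-P_n)[\phi(u)1_A]\le4\gamma^{-1}\sqrt{2Ds/n}+4\sqrt{s\beta'/n}\le5\sqrt{sY/n}.
$$

Next take the functions served by $A$, and reset them to $a+\gamma$ on $A$. They satisfy the hypotheses of the lemma with parameters $\gamma/2$, $e^{-5}s$ and $\beta'$. The corresponding value of $Y$ is at most $25Y$, and $25e^{-5}<1/4$. By induction, except with probability $e^{-\beta'}$, every $u$ served by $A$ has
$$
(P-P_n)[\phi(u)1_{A^c}]\le5\sqrt{sY/n}.
$$
Since $2e^{-\beta'}\le e^{-\beta-M}$, the selection principle completes the proof. $\square$

**Lemma 5.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\mathcal U$ be a $D$-class, $\epsilon\in(0,1]$, $\beta\ge0$ and $n\epsilon\ge D\ln(e/\epsilon)+\beta$. With probability at least $1-e^{-\beta}$, every $u$ with $\rho(u)\le\epsilon$ satisfies*
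$$
P[u<1-t]\le4C_0\,\epsilon/t^2\qquad\text{for all }t\in(0,1].
$$

*Proof.* Put $t_j=2^{-j}$ and $s_j=C_04^j\epsilon$ for $j\ge0$. It suffices to show that $P[u<1-t_j]\le s_j$ for all $j$.

Let $\phi_j$ be the ramp falling from $1$ at $1-t_j$ to $0$ at $1-3t_j/4$. Apply Lemma 4 to the class $\{u:P[u<1-t_{j+1}]\le s_{j+1}\}$, with $\gamma=t_j/4$, $s=\min\{1,s_{j+1}\}$ and level $\beta+j+1$. Here $Y\le17\cdot10^5\cdot4^jn\epsilon$, so the deviation is at most $s_j/2$ once $C_0$ is large. The failure probabilities sum to less than $e^{-\beta}$.

Suppose that $u$ violates the claim, and take the largest violating index $j$. It exists because $s_j\to\infty$. Then $u$ lies in the $j$-th class, so $P_n\phi_j(u)\ge s_j/2$. Hence
$$
\rho(u)\ge(3t_j/4)^2s_j/2=9C_0\epsilon/32>\epsilon.\qquad\square
$$

**Lemma 6.** *For each $\eta\in(0,1/4]$ there are $Q\ge2$, $\xi\in(0,1)$ and $C_\eta$ with the following property. Let $\mathcal U$ be a $D$-class, $\epsilon\in(0,1/2]$ and $\beta\ge0$. Put*
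$$
s=Q\epsilon,\qquad v=64D,\qquad W=D\ln(e/\epsilon)+\beta,
$$
*and define $m$ and $k$ as in Lemma 3. Let $\mathcal U'$ consist of those $u\in\mathcal U$ with*
$$
P[u<1-t]\le s\eta^2/t^2\qquad\text{for all }t\in(0,1].\tag{8}
$$
*Let $N$ be a list size for $(\mathcal U',0,1-\eta,m)$, or $N=1$ if $s>1/2$. With probability at least $1-2e^{-\beta}$, every $u\in\mathcal U$ with $\mathcal E:=P[u\le0]\in(\epsilon,2\epsilon]$ satisfies*
$$
nK(\rho(u),\mathcal E)\le\ln N+\beta+\eta W+C_\eta D .
$$

*Proof.* Throughout, $C$ denotes absolute constants.

**Step 1: reductions.** Since $K(\rho(u),\mathcal E)\le2\epsilon$, we may assume $2n\epsilon>\eta W+128D$. In particular $n>v$. We need only consider functions with $\rho(u)<\mathcal E$.

Put $Q=8C_0/\eta^3$. By Lemma 5 with $2\epsilon/\eta$ in place of $\epsilon$, all these functions lie in $\mathcal U'$, except with probability $e^{-\beta}$. If $2\epsilon/\eta>1$, Eqn. (8) is automatic. We will choose $\xi\le1/(2Q)$ at the end.

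**Step 2: choosing two sets.** On $\mathcal U'$ we have $P[u<3/4]\le P[u<1-\eta]\le s$. By Lemma 2(c), Lemma 3 applies to $\mathcal U'$ at levels $(0,1-\eta)$ and at levels $(1/2,3/4)$. It gives distributions $\pi$ and $\pi'$ that serve each $u\in\mathcal U'$ with probabilities at least $e^{-M}$ and $e^{-M'}$, where
$$
M=\ln N+k,\qquad M'=v\ln(1/\epsilon)+2k .
$$
Replacing $N$ by the list size of Lemma 3 when the latter is smaller, we may assume $M\le M'$.

Let $\phi(t)=\min\{1,(1-4t)_+\}$, so that $1_{t\le0}\le\phi(t)\le\min\{1,(1-t)_+^2\}$. Put
$$
\beta_1=\beta+M+\ln(4/\xi),\qquad\beta_2=\beta+2M'+2,\qquad R=8\sqrt{2Ds/n}.
$$
For sets $A,A'$ of measure at most $2s$, consider the following statements, in which $c$ ranges over $[0,1]$ and $u$ over $\mathcal U'$.

1. For each positive multiple $q\le2\epsilon$ of $\xi\epsilon$, Lemma 1(a) holds at level $\beta_1$ for the functions $c\,\phi(u)1_A$ of mean $q$.
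2. Lemma 1(b) holds at level $\beta_2$ for the functions $c\,\phi(u)1_{A'\setminus A}$ of mean at most $\xi s$.
3. Lemma 4 holds at level $\beta_2$, with $a=\gamma=1/4$ and mass $\xi s$, for the functions served by $A'$ after they are reset to $1$ on $A\cup A'$.

By Lemma 2(b), the classes in statements 1 and 2 have complexity at most $R$.

For a fixed pair of sets, statement 2 or 3 fails with probability at most $\frac12e^{-\beta-M-M'}$. Say that $A$ fails if statement 1 fails, or if the sets $A'$ violating statement 2 or 3 have $\pi'$-measure at least $e^{-M'}$. Each of these two events has probability at most $\frac12e^{-\beta-M}$. By the selection principle, except with probability $e^{-\beta}$, each $u\in\mathcal U'$ is served by sets $A$ and $A'$ for which all three statements hold.

**Step 3: combining the three regions.** Fix such $u,A,A'$. Let $g_1,g_2,g_3$ be the restrictions of $\phi(u)$ to $A$, $A'\setminus A$ and $(A\cup A')^c$. Let $q_1,q_2,q_3$ be the masses of $\{u\le0\}$ in these regions. Then
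$$
Pg_i\ge q_i,\qquad q_2+q_3\le\xi s,\qquad q_1\ge\epsilon/2 .
$$

Let $q$ be the largest multiple of $\xi\epsilon$ not exceeding $q_1$. Then $q_1/q\le1+4\xi\le2$. Apply statement 1 to $(q/Pg_1)g_1$. Monotonicity and homogeneity of $K$ give
$$
nK(P_ng_1+4R,\ q_1)\le(1+4\xi)\beta_1 .
$$
Statement 2, applied to $(q_2/Pg_2)g_2$ when $q_2>0$, and statement 3 give
$$
P_ng_2\ge q_2-2R-4\sqrt{\xi s\beta_2/n},\qquad P_ng_3\ge q_3-10\sqrt{\xi sY/n},
$$
where $\beta_2\le Y\le C(W+D/\xi)$.

Put $t=6R+14\sqrt{\xi sY/n}$. Since $\rho(u)\ge\sum_iP_ng_i$, we have $\rho(u)+t\ge P_ng_1+4R+q_2+q_3$. By Eqn. (2),
$$
nK(\rho(u)+t,\mathcal E)\le(1+4\xi)\beta_1,\qquad nt^2/\mathcal E\le CQ(D+\xi W).\tag{9}
$$

**Step 4: removing the shift.** For each $\zeta>0$ there is $C_\zeta$ such that, for all $p,t\ge0$ and $q>0$,
$$
K(p,q)\le(1+\zeta)K(p+t,q)+C_\zeta t^2/q.\tag{10}
$$
To see this, take $q=1$ and $p<1$, and write $K(p,1)=(1-p)^2\psi(p)$. The function $\psi$ extends continuously to $[0,1]$, with values in $[1/2,1]$. Choose $c\in(0,1)$ so that $(1+\zeta)(1-c)^2\psi(p')\ge\psi(p)$ whenever $|p-p'|\le c$. If $t\le c(1-p)$, the first term of Eqn. (10) suffices. Otherwise $K(p,1)\le t^2/c^2$.

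Take $\zeta=\eta/256$. We have both $\beta_1\le\ln N+\beta+CD/\xi$ and $\beta_1\le64W+CD/\xi$. Eqns. (9) and (10) therefore give
$$
nK(\rho(u),\mathcal E)\le\ln N+\beta+\big(\eta/4+512\xi+CC_\zeta Q\xi\big)W+C(1/\xi+C_\zeta Q)D .
$$
Neither $Q$ nor $\zeta$ depends on $\xi$. Choosing $\xi$ small in terms of $\eta$ completes the proof. $\square$

## C Proof of Theorem 3

Let $\eta\le1/4$ and $\nu_j=(1-\eta)^j$. For $i\ge1$ and $j\ge0$, apply Lemma 6 to the class $\{yh(x)/\theta:\theta\ge\nu_j\}$ with
$$
D=D_{\nu_j},\qquad\epsilon=2^{-i},\qquad\beta=\ln\frac{2i(i+1)(j+1)(j+2)}\delta .
$$
The failure probabilities sum to $\delta$.

Given $h$ and $\theta$, choose $i$ and $j$ with $\epsilon<\mathcal E(h)\le2\epsilon$ and $(1-\eta)\theta\le\nu_j\le\theta$. The $(0,1-\eta)$-dimension of the class is at most $v_0=\mathrm{fat}_{(1-2\eta)\theta/2}(\mathcal H)$. Since $s\ge\mathcal E(h)$, the Sauer list in the proof of Lemma 3 gives
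$$
\ln N\le v_0\ln(1/\mathcal E(h))+k .
$$
Moreover $D_{\nu_j}\le2D_\theta$. Since $D_{\nu_j}\ge\nu_j^{-2}$, we also have
$$
\beta\le\ln(1/\delta)+\eta\ln(1/\mathcal E(h))+C_\eta D_\theta .
$$
Substituting these into Lemma 6 and replacing $\eta$ by $\eta/4$ proves the first claim.

Eqn. (4) is trivial if $\kappa\ge1/16$ or $\mathcal E(h)\le\max\{\rho,\kappa\}$. Otherwise take $\eta=1/2$. The shattering argument of Lemma 2(c) gives $\mathrm{fat}_{\theta/4}(\mathcal H)\le16D_\theta$. By Eqn. (2),
$$
\mathcal E(h)\le\rho+\sqrt{2\rho\Delta}+2\Delta,\qquad\Delta=C\Big(\kappa\ln\frac e{\mathcal E(h)}+\frac{\ln(1/\delta)}n\Big).
$$
Use $\mathcal E(h)\ge\rho$ in the middle term and $\mathcal E(h)\ge\kappa$ in the last. $\square$

## D Proof of Theorem 2

We need a more flexible version of Definition 1. For a sequence $T$ of length $m$, write $t_i=y_ih(x_i)$ and $J=J_T(h)$. Call $h$ *$(k,r)$-flat* on $T$ if $|J|\le k$ and some centre $\theta\in[\nu,1]$ satisfies
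$$
\sum_{i\notin J}(\theta-t_i)_+^2\le r,\qquad\sum_{i\notin J}|t_i-\theta|\le\sqrt{rm}.
$$
Let $F_\nu(m,k,r)$ be the maximum over $T$ of the number of error sets of such functions.

**Lemma 7.** *Let $k\ge1$ and $0<\nu'<\nu$.*

*(a) $\Gamma_\nu(m,k)\le\max\{1,F_\nu(m,k,4k)\}$.*

*(b) $F_\nu(m,k,1)\le\Gamma_{\nu'}\big(m,(4k+10)/\nu'^2\big)$ for all large $m$.*

*(c) If $p\in(0,1]$ and $pm\ge16k$, then some $m'\in[pm/2,2pm]$ satisfies*
$$
F_\nu(m',k,128pr)\ge\tfrac12p^kF_\nu(m,k,r).
$$

*Proof.* (a) Take $\theta=\hat\theta_T(h)$. Each error contributes at least $\theta^2$ to the sum in Definition 1, so $|J|\le k$. Because $\theta$ is the mean,
$$
\sum_i|t_i-\theta|=2\sum_i(\theta-t_i)_+\le2\sqrt{km}.
$$

(b) For large $m$ we have $|\hat\theta_T(h)-\theta|\le(\sqrt m+2k)/m\le2/\sqrt m$. Hence $\hat\theta_T(h)\ge\nu'$ and $\sum_i(\hat\theta_T(h)-t_i)_+^2\le4k+2+8$.

(c) Keep each index independently with probability $p$. A given error set is kept entirely with probability at least $p^k$. Condition on this event.

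By Markov's inequality, the two sums over the kept indices are at most $8pr$ and $8p\sqrt{rm}$, except with probability $1/4$ in total. By Chebyshev's inequality, the new length $m'$ lies in $[pm/2,2pm]$, except with probability $1/4$. When all of this holds, the function is $(k,128pr)$-flat on the subsequence. Distinct sets that are kept entirely remain distinct, so taking expectations proves the claim. $\square$

*Proof of Theorem 2(a).* Fix a small $\eta$. Let $D=\sup_nD_\nu$, which is finite by assumption. Apply Lemma 6 to
$$
\mathcal U=\{yh(x)/\theta_h:h\in\mathcal H_\nu\}
$$
with $\epsilon=2^{-i}$ and $\beta=\ln(2i(i+1)/\delta)$, for each $i\ge1$. The number $k$ is now a constant. It remains to find a good list size when $s\le1/2$.

Let $u=yh(x)/\theta_h\in\mathcal U'$. Eqn. (8) gives $P[u\le0]\le s$ and
$$
P\big[(1-u)_+^21_{u>0}\big]\le\int_0^12t\min\{1,s/t^2\}\,dt=s\ln(e/s).
$$
We now use that $\theta_h$ is the average margin, that is, $Pu=1$. Together with $u\ge-1/\nu$, this gives
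$$
P|u-1|=2P(1-u)_+\le2\int_0^1\min\{1,s/t^2\}\,dt+\frac{2s}\nu\le\frac{6\sqrt s}\nu .
$$

Recall that $P_u\le2P$, $1\le sm\le k$ and $\theta_h\le1$. Apply Markov's inequality three times, each with factor $6$. With probability at least $1/2$ over $T\sim P_u^m$, the function $h$ is $(12k,r)$-flat with centre $\theta_h$, where $r=72^2k\nu^{-2}\ln(em)$. Thus
$$
N=\max\{1,F_\nu(m,12k,r)\}
$$
is a list size.

Apply Lemma 7(c) with $p=1/(128r)$, and then Lemma 7(b). This gives $N\le m^{d_{\nu'}+o(1)}$ as $m\to\infty$. Hence $N\le Cm^{d_{\nu'}+\eta}$ for all $m$, with $C$ independent of $\mathcal D$, $n$ and $\delta$. Since $m\le k/s\le k/\mathcal E(h)$, Lemma 6 yields
$$
nK\big(\rho_{\theta_h}(h),\mathcal E(h)\big)\le(d_{\nu'}+3\eta+\eta D)\ln\frac1{\mathcal E(h)}+(1+\eta)\ln\frac1\delta+C' .
$$
Taking $\eta$ small enough proves (a). $\square$

*Proof of Theorem 2(b).* There is nothing to prove if $d_{\nu''}=0$. Fix $0<d<d_{\nu''}$. By Lemma 7(a), followed by Lemma 7(c) with $p=\ln^{-6}m$, there is a $k$ such that
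$$
F_{\nu''}(m,k,\ln^{-5}m)\ge m^d
$$
for infinitely many $m$. All asymptotics below are along these values. Fix a sequence $T$ attaining this count.

**Step 1: a regular tree of error sets.** A constant fraction of the error sets have the same size $l\in[1,k]$. By random colouring, there is a partition $[m]=V_1\cup\dots\cup V_l$ such that a constant fraction of these sets have exactly one index in each part. Regard those sets as tuples, and form their prefix tree.

Process the depths from $l-1$ down to $0$. At each depth, group the nodes by the dyadic range of their number of children. Keep the group with the most leaves below it. Delete the other nodes at that depth, their subtrees, and any ancestors left childless.

Each round loses a factor $O(\ln m)$ of the leaves and does not change the degrees of surviving deeper nodes. In the resulting tree, every node at depth $i-1$ has between $\Delta_i$ and $2\Delta_i$ children, for some integers $\Delta_i\ge1$. Hence $G=\sum_i\ln\Delta_i$ satisfies
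$$
(d-o(1))\ln m\le G\le k\ln m .
$$

**Step 2: the distribution.** Fix $\tau\ge1$ and $\alpha\in[0,1)$. Give each index in $V_i$ the weight
$$
\lambda_i=1+\frac{\tau\ln\Delta_i}{K(\alpha,1)}=O(\ln m).
$$
Let $\Lambda\ge m$ be the total weight. The distribution $\mathcal D$ picks an index with probability proportional to its weight and returns the corresponding example. Put $n=\lfloor\Lambda-\Lambda^{2/3}\rfloor$.

Take an infinite sequence of independent draws, whose first $n$ terms form $S_n$. Consider also its initial segment of independent $\mathrm{Poisson}(\Lambda)$ length. In that segment the counts of the indices are independent, and are $\mathrm{Poisson}(\lambda_i)$ on $V_i$.

Call an index in $V_i$ *rare* if its count is at most $\alpha\lambda_i$. By Stirling's formula, this has probability at least
$$
\exp\{-\lambda_iK(\alpha,1)-O(\ln(2\lambda_i))\}=\Delta_i^{-\tau}m^{-o(1)} .
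$$
Walk down from the root, moving to a rare child whenever one exists. The parts $V_i$ are disjoint, so step $i$ succeeds with conditional probability at least $\Delta_i^{1-\tau}m^{-o(1)}$.

The Poisson length is below $n$, or some count exceeds $\ln^2m$, with probability smaller than every fixed power of $1/m$. Therefore, with probability at least
$$
2\delta:=e^{(1-\tau)G}m^{-o(1)},
$$
every index occurs at most $\ln^2m$ times in $S_n$, and some error set $J$ in the tree receives at most $\alpha\sum_i\lambda_i$ draws.

**Step 3: the resulting classifier.** Let $h$ be a flat function with error set $J$ and centre $\theta\ge\nu''$. Then
$$
\mathcal E(h)=\frac{\sum_i\lambda_i}\Lambda\ge\frac1m,\qquad n\mathcal E(h)=(1-o(1))\sum_i\lambda_i\to\infty .
$$
Put $r=\ln^{-5}m$. Flatness gives
$$
|\theta_h-\theta|=O\big(\ln m\cdot(\sqrt{rm}+2k)/m\big).
$$
Hence $h\in\mathcal H_\nu$ for large $m$, and
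$$
\sum_{j\notin J}(\theta_h-t_j)_+^2\le2r+2m(\theta_h-\theta)^2=O(\ln^{-3}m).
$$
The indices outside $J$ thus contribute $o(1)$ to $n\,\mathrm{SV}(h)$. It follows that $\rho_{\theta_h}(h)\le(\alpha+o(1))\mathcal E(h)$. When $\alpha=0$ the set $J$ is not sampled at all, so also $\mathrm{SV}(h)/\theta_h^2=o(\mathcal E(h))$.

We use $\alpha=0$ for the first assertion of (b), and the given $\alpha$ for the second. In either case, $n$ times the left side of Eqn. (3) is at least
$$
(1-o(1))K(\alpha,1)\sum_i\lambda_i\ge(1-o(1))\tau G .
$$
This happens with probability greater than $\delta$. Admissibility therefore forces
$$
\tau G\le c\ln m+c'(\tau-1)G+o(\ln m).
$$
Dividing by $G$ and letting $m\to\infty$ gives $\tau\le c/d+c'(\tau-1)$. Taking $\tau=1$ yields $c\ge d$, and letting $\tau\to\infty$ yields $c'\ge1$. Since $d<d_{\nu''}$ was arbitrary, the proof is complete. $\square$
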